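# Average Case Lower Bounds for Adaptive Polynomial Information

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider linear problems with values in a Hilbert space, under a Gaussian measure or a finite dimensional orthogonally invariant measure. The information consists of exact values of polynomial functionals of total degree $d$, chosen adaptively in $s$ stages by Borel rules. We prove that the spline algorithm with $O(sd\log 2d)$ nonadaptive linear functionals has at most twice the average error of any algorithm using such information. The implied constant is absolute. For bounded degree, $n$ fully adaptive polynomial functionals can therefore be replaced by $O(n^2\log 2n)$ linear ones, at the price of a factor two in the error.

**CONTENTS**

1. Introduction
2. Polynomial Information
3. Average Case Model: The Lower Bound
4. Simple Information
5. Lines of Indistinguishable Elements
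6. Values at Which the Jacobian Is Small
7. How Much Variance Can the Information Remove?
8. Worst Case Model and Complexity
9. Example

## 1. Introduction

Traub, Wasilkowski and Woźniakowski [84] solved finite dimensional linear problems on the average for orthogonally invariant measures. They found that the spline algorithm with eigenvector information is optimal, as it is in the worst case, and that nothing is gained by adaption. Wasilkowski and Woźniakowski [84] carried the result on adaption over to infinite dimensions. In both papers the permissible functionals are linear. Here we ask how much survives when the functionals are nonlinear as well as adaptive.

Earlier work shows that continuity is too weak a restriction. Kacewicz and Wasilkowski [86] proved that continuous information is far more powerful than linear information on the average. In finite dimensions, one continuous functional yields an arbitrarily small average error. Krieg, Novak and Ullrich [24] proved that $\lceil\log_2 m\rceil+1$ adaptive continuous functionals recover every vector of $\mathbb R^m$ to any prescribed accuracy. Adaption thus gives an exponential gain even in the worst case. They suggest that continuous information is too general, and they ask for complexity results for smaller classes. One such class, the absolute values of linear functionals, was studied by Plaskota, Siedlecki and Woźniakowski [20].

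We take polynomial functionals. These include energies, intensities, correlations and moments. Values are exact, coefficients are unrestricted, and arbitrary Borel computations may be used to choose the next functionals. Let $d$ be the sum of the degrees and $s$ the number of adaptive stages. For linear problems with values in a Hilbert space we establish three results.

1. For Gaussian measures, and for the measures of Traub, Wasilkowski and Woźniakowski [84], $O(sd\log 2d)$ nonadaptive linear functionals do as well on the average, up to a factor 2 in the error.
2. The same holds in their worst case model, with a factor 3.
3. For complex polynomials and a finite dimensional complex Gaussian measure, the first result holds with $O(d\log 2d)$, whatever the number of stages.

No constant depends on the problem or on its dimension. For bounded degree and a bounded number of stages, linear information is therefore optimal up to a logarithmic factor in the cardinality and a constant factor in the error. For bounded degree and unlimited adaption, the gain in cardinality is at most quadratic, again up to a logarithm. In particular, the exponential gain of continuous information disappears. We do not know whether the factor $s$ is needed over the reals.

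**Example 1.1**

A Brownian path $f$ on $[0,1]$ is to be approximated in $L_2$. We may evaluate quadratic functionals such as
$$\int\!\!\int a(u,v)f(u)f(v)\,du\,dv+\int b(u)f(u)\,du ,$$
choosing $a$ and $b$ after seeing the earlier values. With $n$ linear functionals the minimal average error is of order $n^{-1/2}$. Can adaptive quadratic functionals make it exponentially small? We show in Section 9 that they cannot. □

Adaption creates a specific difficulty. After the quadratic evaluations $x_{j+1}-x_j^2=y_j$, $j=1,\dots,n$, the coordinate $x_{n+1}$ is a polynomial of degree $2^n$ in $x_1$. Later functionals can thus have exponentially large degree on the set of indistinguishable elements, and they can be tailored to that set.

We overcome this by moving along complex straight lines contained in that set. Their existence is a classical consequence of counting equations. The motion leaves every computed value, and hence every adaptive choice, unchanged. Its Jacobian determinant is a polynomial in the line parameter with constant term one, so it is seldom small. This takes the place of the constant Jacobian in Section 5 of Traub, Wasilkowski and Woźniakowski [84].

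Several other ingredients have predecessors. Kane [12] combined random low dimensional slices with degree bounds to study Gaussian polynomials. Klartag [17] showed that fibers of holomorphic maps are large, whereas most fibers of a continuous map may be small (Alpert and Guth [14]). Our Lemma 6.1 belongs to the quantitative Sard theory of Yomdin [83], and its proof adapts the valley line method of D'Acunto and Kurdyka [06]. Krieg, Novak and Ullrich [26] use an entropy comparison for adaptive linear information.

The models are defined in Section 2. In Section 3 the main theorem is reduced to an estimate for a standard Gaussian vector. Sections 4 through 7 prove that estimate and its complex version. Section 8 treats the worst case and complexity, and Section 9 returns to the example.

## 2. Polynomial Information

Let $S:F_1\to F_2$ be a continuous linear operator, where $F_2$ is a real separable Hilbert space. We use two models.

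**The weighted model.** Here $F_1=\mathbb R^m$, and $T$ is a linear bijection of $F_1$ onto a Euclidean space. The probability measure is $\mu(df)=w(\|Tf\|)\,df$. A Borel function $\rho\ge0$ specifies the error criterion. We set $\bar\rho(x)=x\rho(x)$ and assume that
$$\|\bar\rho\|_2^2=\int\bar\rho^{\,2}(\|Tf\|)\,\mu(df)<\infty .$$
Let $K=ST^{-1}$. Denote the eigenvalues of $K^*K$ by $\lambda_1\ge\dots\ge\lambda_m$, and put $\lambda_j=0$ for $j>m$.

**The Gaussian model.** Here $F_1$ is a real separable Banach space, $\mu$ is a centered Gaussian measure, and the weight $\rho$ is omitted. The numbers $\lambda_1\ge\lambda_2\ge\dots$ are the eigenvalues of the covariance operator of $Sf$, padded with zeros if necessary.

A functional is a *polynomial of degree at most $D$* if its restriction to every finite dimensional affine subspace is one.

**Definition 2.1**

Fix integers $0=n_0<n_1<\dots<n_s=n$ and $D_1,\dots,D_n\ge1$. We call $N(f)=[y_1,\dots,y_n]$ *polynomial information with $s$ stages* iff
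$$y_i=p_i(f;\,y_1,\dots,y_{n_{l-1}}),\qquad n_{l-1}<i\le n_l,\quad l=1,\dots,s, \tag{2.1}$$
where $p_i$ is real valued, jointly Borel, and a polynomial of degree at most $D_i$ in $f$. The *total degree* of $N$ is $d=D_1+\dots+D_n$. □

Thus $s\le n\le d$. Nonadaptive information has $s=1$, and fully adaptive information has $s=n$.

An *algorithm* is a Borel map $\phi:\mathbb R^n\to F_2$. The *average radius* of $N$ is
$$r^{avg}(N)=\inf_\phi\Big\{\int\|Sf-\phi(N(f))\|^2\rho^2(\|Tf\|)\,\mu(df)\Big\}^{1/2}.$$

We compare it with $r^{avg}(L)$, the smallest average radius of $L$ nonadaptive linear functionals. In the weighted and Gaussian models, respectively,
$$r^{avg}(L)^2=\frac{\|\bar\rho\|_2^2}{m}\sum_{j>L}\lambda_j,\qquad\qquad r^{avg}(L)^2=\sum_{j>L}\lambda_j . \tag{2.2}$$
These errors are attained by the spline algorithm using the first $L$ eigenvector coordinates. See Traub, Wasilkowski and Woźniakowski [84, Theorem 4.1] and [88, Chapter 6].

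Below, $C,c_0,c_1,\dots$ are positive absolute constants, $|\cdot|$ is the Euclidean norm, and logarithms are natural.

## 3. Average Case Model: The Lower Bound

**Theorem 3.1**

There is an absolute constant $C$ with the following property. In either model, let $N$ be polynomial information with $s$ stages and total degree $d$. Then
$$r^{avg}(N)\ \ge\ \tfrac12\,r^{avg}(L),\qquad L=\lceil C\,s\,d\log(2d)\rceil . \tag{3.1}$$
□

We derive this from a bound on the variance that $N$ can remove.

**Theorem 3.2**

Let $X$ be a standard Gaussian vector in $\mathbb R^m$. Let $N$ be polynomial information on $\mathbb R^m$ with $s$ stages and total degree $d$. Then
$$E\,\big|E[X\mid N(X)]\big|^2\ \le\ c_0\,s\,d\log(2m). \tag{3.2}$$
□

Theorem 3.2 is proved in Section 7.

**Proof of Theorem 3.1**

Consider first the Gaussian model. Let $u_j$ be orthonormal eigenvectors belonging to the positive $\lambda_j$. The variables $\xi_j=(Sf,u_j)/\sqrt{\lambda_j}$ are independent and standard Gaussian. Since the conditional mean is the best algorithm,
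$$r^{avg}(N)^2=\sum_j\lambda_j(1-a_j),\qquad a_j=E\big(E[\xi_j\mid N(f)]\big)^2\in[0,1].$$

Fix $M$ not exceeding the number of positive eigenvalues, and write
$$f=f_0+\sum_{j\le M}\xi_j\,E[\xi_jf].$$
The remainder $f_0$ is independent of $\xi_1,\dots,\xi_M$. For fixed $f_0$, the operator $N$ is polynomial information on $(\xi_1,\dots,\xi_M)$ with the same $s$ and $d$. Conditioning on $f_0$ in addition to $N(f)$ can only increase $a_j$. Hence (3.2) gives
$$\sum_{j\le M}a_j\le c_0\,sd\log(2M).$$

Since $s\le d$, the right side is at most $3M/4$ for all $M>L$, provided $C$ is large enough. Consequently $\sum_{j\le M}(1-a_j)\ge\frac14(M-L)_+$ for every $M$. Summation by parts yields
$$r^{avg}(N)^2=\sum_M(\lambda_M-\lambda_{M+1})\sum_{j\le M}(1-a_j)\ \ge\ \frac14\sum_{j>L}\lambda_j .$$
This settles the Gaussian model.

For the weighted model, fix $\varrho>0$. Let $G$ be standard Gaussian in the range of $T$, and put $f=\varrho\,T^{-1}G/|G|$. Split $p_i(\varrho T^{-1}\,\cdot\,)$ into its homogeneous parts $p_{ij}$. Then
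$$|G|^{D_i}p_i(f)=\sum_{j=0}^{D_i}|G|^{D_i-j}p_{ij}(G)=A_i(G)+|G|\,B_i(G),$$
where the terms are grouped according to the parity of $D_i-j$. Both $A_i$ and $B_i$ are polynomials of degree at most $D_i$.

Replace each $p_i$ by the pair $A_i,B_i$, and add $|G|^2$ to the first stage. This gives polynomial information on $G$ with $s$ stages and total degree at most $2d+2\le4d$. It determines $|G|$ and, stage by stage, $N(f)$.

Given an algorithm $\phi$, we use $|G|\phi(N(f))/\varrho$ to approximate $KG$. Since $|G|$ is independent of $f$, the mean squared error of this approximation is $m\varrho^{-2}E\|Sf-\phi(N(f))\|^2$. The Gaussian case, with a larger $C$, gives
$$E\|Sf-\phi(N(f))\|^2\ \ge\ \frac{\varrho^2}{4m}\sum_{j>L}\lambda_j . \tag{3.3}$$
The law of $f$ is that of $\mu$ conditioned on $\|Tf\|=\varrho$. Multiply (3.3) by $\rho^2(\varrho)$, integrate over $\varrho$, and use (2.2). □

## 4. Simple Information

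We first collect three standard tools.

**Counting.** A subset of $\mathbb R^a$ defined by finitely many polynomial equations of degree at most $\delta$ has at most $\delta(2\delta-1)^{a-1}$ connected components (Milnor [64]). In particular,
$$\text{it has at most }(2\delta)^a\text{ isolated points.} \tag{4.1}$$

**Selections.** A *selection of length $h$* is a map $\sigma:\mathbb C^d\to\mathbb R^h$ that keeps $h$ of the coordinates, in their natural order, and takes either the real or the imaginary part of each. There are at most $3^d$ selections. By multilinearity, a determinant with $h$ complex rows and all other rows real is bounded in modulus by the sum of the moduli of $2^h$ real determinants. These arise by replacing each complex row by its real or its imaginary part.

**Mutual information.** We write $I(U;Y\mid B)$ for conditional mutual information. Suppose that $Y$ has conditional density $\pi(\cdot\mid U,B)$. Let $q_B\ge0$ depend measurably on $B$, with $\int q_B\le1$. Nonnegativity of relative entropy gives
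$$I(U;Y\mid B)\le E\log\frac{\pi(Y\mid U,B)}{q_B(Y)} . \tag{4.2}$$

Now let $N$ be polynomial information on $\mathbb R^m$. We call $N$ *simple* iff, for some $\eta>0$, the coefficients of stage $l$ are constant on each half-open cube of the grid $\eta\mathbb Z^{n_{l-1}}$, for every $l$.

For simple information, each cube $\omega$ in $\mathbb R^{n_{s-1}}$ determines all the choices, and hence a polynomial map $p^\omega=(p_1,\dots,p_n)$. We call these countably many maps the *branches* of $N$. If $N(x)=y$, then $y$ determines the branch used at $x$, and $p^\omega(x)=y$.

**Lemma 4.1**

Let $\mathcal Z$ be a Lebesgue null set in the space of polynomial maps with degree bounds $D_1,\dots,D_n$. It suffices to prove Theorem 3.2 for simple information having no branch in $\mathcal Z$.

**Proof**

For any random vector $Y$,
$$E|E[X\mid Y]|^2=\sup_\phi E\big[\,2(X,\phi(Y))-|\phi(Y)|^2\,\big],$$
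where $\phi$ ranges over bounded continuous maps. The left side is therefore lower semicontinuous under convergence of $Y$ in probability. It is enough to approximate $N(X)$ in that sense.

By the theorems of Lusin and Tietze, the coefficient map of each stage agrees with a continuous map except on a set of earlier values of probability at most $\delta$. The information built from these continuous maps equals $N(X)$ with probability at least $1-s\delta$. We may thus assume that the coefficient maps are continuous.

On each cube of side $\eta$, replace the coefficient map by a constant within distance $\eta$ of its value at the corner of the cube. By induction on the stages, the resulting information tends to $N$ pointwise as $\eta\to0$. Choose the constants independently and uniformly in the permitted balls, including the single constant of the first stage. Each branch then has an absolutely continuous law. With probability one, none of the countably many branches lies in $\mathcal Z$. □

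## 5. Lines of Indistinguishable Elements

Inequality (3.2) is trivial for $m<2d$, so we assume $m\ge2d$. Let $X,O,g,t$ be independent, where

- $X$ is standard Gaussian in $\mathbb R^m$,
- $O$ is a uniformly distributed orthogonal $m\times m$ matrix,
- $g$ is standard Gaussian in $\mathbb R^{m-d}$,
- $t$ is uniform on $[\sqrt m,\,2\sqrt m]$.

We use the coordinates $x=O(x',x'')$, with $x'\in\mathbb R^{m-d}$ and $x''\in\mathbb R^d$, and write $p(x',x'')$ for $p(x)$. Polynomials are extended to complex arguments.

For a polynomial map $p$, we seek $w\in\mathbb C^d$ such that
$$p(x'+\tau g,\ x''+\tau w)=p(x',x'')\qquad\text{for all }\tau\in\mathbb C. \tag{5.1}$$
Equating to zero the coefficients of $\tau,\dots,\tau^{D_i}$ in the $i$th component gives $d$ equations in $d$ unknowns. Each has degree at most $d$ in $(x'',w)$. A solution is *regular* if the derivative of this system with respect to $w$ is invertible.

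**Lemma 5.1**

For all $p$ outside a null set $\mathcal Z$, the following holds for almost every $(O,x,g)$. System (5.1) has a finite nonempty set of solutions, all of them regular, and $\partial p/\partial x''$ has rank $n$ at $x$.

**Proof**

Fix $O$, $x$ and $g\ne0$. The coefficient of $\tau^j$ in the $i$th component is the homogeneous Taylor term of degree $j$ of $p_i$ at $x$, evaluated at $(g,w)$. As $p$ varies, these coefficients range independently over all real polynomials in $w$ of degree at most $j$.

Outside a proper algebraic set of coefficients, such a square system has its full Bézout number of complex solutions, all regular. The equations with $j=1$ have derivative $\partial p/\partial x''$, so regularity forces this matrix to have rank $n$. The assertion thus holds for almost every $p$. Fubini's theorem finishes the proof. □

From now on $N$ is simple and has no branch in $\mathcal Z$. Put $Y=N(X)$. By the rank statement, $Y$ has a density $\pi(\cdot\mid X')$ conditionally on $O$ and $X'$. We suppress $O$ in the notation.

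Let $p$ be the branch used at $X$. Let $w$ be the solution of (5.1) of least norm at $x=X$, with ties broken lexicographically. It does not depend on $t$. Define
$$b=X'+tg\in\mathbb R^{m-d},\qquad z=X''+tw\in\mathbb C^d .$$
Then
$$p(b,z)=Y. \tag{5.2}$$
The vector $b$ carries almost no information about $X'$. Nevertheless, the value $Y$ is reproduced at a point of the slice $\{b\}\times\mathbb C^d$.

By the implicit function theorem, $w$ extends to a local holomorphic solution $\tilde w(x'')$ of (5.1), with $p,x',g$ held fixed. Put
$$A=I+t\,\frac{\partial\tilde w}{\partial x''}.$$
Differentiating the identity $p(b,x''+t\tilde w(x''))=p(x',x'')$ gives
$$\frac{\partial p}{\partial z}(b,z)\,A=\frac{\partial p}{\partial x''}(X',X''). \tag{5.3}$$
Let $J$ be the Euclidean norm of the vector of all $n\times n$ minors of $\frac{\partial p}{\partial z}(b,z)$. By (5.3), $J>0$ almost surely.

**Lemma 5.2**

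With $\log^-u=\max(0,-\log u)$, we have
$$E\log^-|\det A|\le4d,\qquad\qquad E\log(1+|z|)\le c_1\log(2m).$$

**Proof**

Condition on $X,O,g$, and set $u=t/\sqrt m$. Then $\det A=\prod_{j=1}^d(1+u\alpha_j)$ for fixed complex numbers $\alpha_j$, and $u$ is uniform on $[1,2]$.

If $|\alpha|\le\frac14$, then $|1+u\alpha|\ge\frac12$. Otherwise $|1+u\alpha|\ge\frac14|u+\operatorname{Re}(1/\alpha)|$. The integral of $\log^-|u|$ over an interval of length one is at most $1+\log2$. In both cases
$$E\log^-|1+u\alpha|\le1+\log8<4 .$$
This proves the first estimate.

For the second, let $H$ be the real span of $O(g,0)$ and $O(\{0\}\times\mathbb R^d)$, and let $e=O(g,0)/|g|$. The space $H$ has dimension $d+1$. Given $X$ and $H$, the vector $e$ is uniform on the unit sphere of $H$.

The condition $p(X+\tau v)\equiv p(X)$ consists of $d$ homogeneous equations in $v$, which depend only on $X$. It therefore has a solution $v$ of norm one in the complexification of $H$. Fix such a $v$ for the given $X$ and $H$. Almost surely $v\cdot e\ne0$, where the dot is the bilinear product. Then $|g|v/(v\cdot e)$ has the form $O(g,w_1)$, and $w_1$ solves (5.1). Hence $|w|\le|g|/|v\cdot e|$, and
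$$1+|z|\le\frac{(1+|X|)(1+t)(1+|g|)}{|v\cdot e|}.$$

One of $\operatorname{Re}v$ and $\operatorname{Im}v$ has norm at least $1/\sqrt2$. Writing $e$ as a normalized Gaussian vector, we see that the conditional mean of $-\log|v\cdot e|$ is at most $\frac12\log(d+1)$ plus an absolute constant. Each factor in the numerator has logarithmic mean $O(\log 2m)$. □

**Lemma 5.3**
$$E\log\big(\pi(Y\mid X')\,J\big)\le c_2\,d\log(2m).$$

**Proof**

Fix $O,X',g,t$ outside a null set, and regard $Y$ and $z$ as functions of $x''$. Up to a null set, $\mathbb R^d$ is a countable disjoint union of Borel pieces, each with one branch $p$ and one local holomorphic solution $\tilde w$. Derivatives below refer to these smooth maps.

Let $Q\subset\{1,\dots,d\}$ have $d-n$ elements. By (5.3), the Jacobian determinant of $x''\mapsto(Y,z_Q)$ equals, up to sign, $\det A$ times the minor of $\partial p/\partial z$ with columns outside $Q$. For a selection $\sigma$ of length $d-n$, put $\Psi_\sigma(x'')=(Y,\sigma z)\in\mathbb R^d$. Summing over $Q$ and expanding into real and imaginary parts, we obtain
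$$J\,|\det A|\le\sum_\sigma|\det\Psi_\sigma'| . \tag{5.4}$$

We count the points $x''$ with $\Psi_\sigma(x'')=(y,a)$ and $\det\Psi'_\sigma\ne0$. All of them use the same branch $p$, namely the one determined by $y$. Each gives a solution $(x'',\operatorname{Re}w,\operatorname{Im}w)\in\mathbb R^{3d}$ of the system formed by (5.1) and
$$p(X',x'')=y,\qquad\sigma(x''+tw)=a .$$
This solution is isolated. Indeed, near it (5.1) forces $w=\tilde w(x'')$, and then the inverse function theorem applies. By (4.1) there are at most $(2d)^{3d}$ such points.

Apply the area formula on each piece to the function $\pi(y\mid X')\prod_i(1+|a_i|)^{-2}$, whose integral over $(y,a)$ is $2^{d-n}$. The density of $X''$ is at most one. Together with (5.4), this gives
$$E\Big[\pi(Y\mid X')\,J\,|\det A|\,(1+|z|)^{-2d}\Big]\le 3^d\,2^d\,(2d)^{3d}.$$
Now average over $O,X',g,t$, and use Jensen's inequality and Lemma 5.2. □

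## 6. Values at Which the Jacobian Is Small

To use Lemma 5.3 in (4.2), we need a function $q_b$ of integral at most one with $q_b(Y)$ not much smaller than $1/J$. We build it one stage at a time.

For the next lemma, let $f:\mathbb C^d\to\mathbb C^k$, $k\le d$, be a polynomial map whose component degrees sum to at most $d$. Write $f=(f^{(1)},f^{(2)})$, where $f^{(2)}$ has $h\ge1$ components. Let $J_2(z)$ and $J_1(z)$ be the Euclidean norms of the vectors of maximal minors of the derivatives of $f$ and $f^{(1)}$, respectively. If $h=k$, put $J_1=1$.

For $R\ge1$ and real $y=(y^{(1)},y^{(2)})\in\mathbb R^{k-h}\times\mathbb R^h$, define
$$\Lambda_R(y)=\sup\Big\{\frac{J_1(z)}{J_2(z)}:\ f(z)=y,\ |z|\le R,\ J_2(z)\ne0\Big\}, \tag{6.1}$$
with $\sup\emptyset=0$.

**Lemma 6.1**

For almost every $y^{(1)}$,
$$\int_{\mathbb R^h}\Lambda_R(y)\,dy^{(2)}\le B\,R^h,\qquad B=(24d)^{5d}.$$

**Proof**

The critical values of $f$ lie in a proper complex algebraic subset of $\mathbb C^k$. Almost every real $y$ is therefore a regular value. Fix $y^{(1)}$ such that $y$ is regular for almost every $y^{(2)}$.

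Identify $\mathbb C^d$ with $\mathbb R^{2d}$. On $U=\{|z|<2R,\ J_2(z)\ne0\}$, where also $J_1\neq0$, put
$$\Phi(z)=\log\frac{J_2(z)^2}{J_1(z)^2}-\log(4R^2-|z|^2)+(\theta,z),\qquad\theta\in\mathbb R^{2d}.$$
For a fixed regular $y$ and almost every $\theta$, Sard's theorem shows that the restriction of $\Phi$ to $f^{-1}(y)\cap U$ has only nondegenerate critical points. By Fubini's theorem we can fix $\theta$, with $|\theta|\le1/(3R)$, so that this holds for almost every $y^{(2)}$.

Take such a $y$ with $\Lambda_R(y)>0$. The ratio $J_2/J_1$ is bounded away from zero on the compact set $f^{-1}(y)\cap\{|z|\le2R\}$. Hence $\Phi$ attains its minimum on $f^{-1}(y)\cap U$ at some point $z^*$. Comparing $\Phi(z^*)$ with $\Phi(z)$ for $|z|\le R$ gives
$$\Lambda_R(y)\le\sqrt{4e/3}\ \frac{J_1(z^*)}{J_2(z^*)}\le2\,\frac{J_1(z^*)}{J_2(z^*)} . \tag{6.2}$$

Let $\Gamma$ be the set of $z\in U$ with $f(z)\in\{y^{(1)}\}\times\mathbb R^h$ that are nondegenerate critical points of $\Phi$ on their own fiber. Thus $z^*\in\Gamma$. By the implicit function theorem, near any point of $\Gamma$ all critical points on these fibers are given by one smooth map $y^{(2)}\mapsto\zeta(y^{(2)})$ with $f(\zeta)=y$.

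The columns of the complex $d\times h$ matrix $\zeta'$ lie in the kernel of $(f^{(1)})'$, and $(f^{(2)})'\zeta'=I$. Let $P$ be the orthogonal projection onto that kernel. By the Schur complement formula for Gram determinants, the vector of maximal minors of $(f^{(2)})'P$ has norm $J_2/J_1$. Apply the Cauchy–Binet formula to $(f^{(2)})'P\,\zeta'=I$, and then the Cauchy–Schwarz inequality. The vector of maximal minors of $\zeta'$ is seen to have norm at least $J_1/J_2$. Hence
$$\frac{J_1(\zeta)}{J_2(\zeta)}\le\sum_\sigma|\det(\sigma\zeta)'|, \tag{6.3}$$
where $\sigma$ runs over the selections of length $h$.

Let $\nu_\sigma(a)$ be the number of points of $\Gamma$ with $\sigma z=a$ and $\det(\sigma\zeta)'\ne0$. From (6.2), (6.3) and the area formula,
$$\int\Lambda_R(y)\,dy^{(2)}\le2\sum_\sigma\int_{[-2R,2R]^h}\nu_\sigma(a)\,da . \tag{6.4}$$

A point of $U$ is critical on its fiber iff, for some real $\alpha_i,\beta_i$,
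$$J_1^2J_2^2\,(4R^2-|z|^2)\,\nabla\Phi=\sum_{i=1}^k\big(\alpha_i\nabla\operatorname{Re}f_i+\beta_i\nabla\operatorname{Im}f_i\big).$$
The multipliers are uniquely determined by $z$. Adjoin the equations $f^{(1)}=y^{(1)}$, $\operatorname{Im}f^{(2)}=0$ and $\sigma z=a$. Since $J_1^2$ and $J_2^2$ are real polynomials of degree at most $2d$, we obtain a system of degree at most $6d$ in at most $4d$ real unknowns.

Every point counted by $\nu_\sigma(a)$ yields an isolated solution of this system. By (4.1), $\nu_\sigma(a)\le(12d)^{4d}$. The right side of (6.4) is therefore at most $2\cdot3^d(4R)^h(12d)^{4d}\le BR^h$. □

We return to the simple information $N$.

**Lemma 6.2**

For every $O$ and $b$ there is a function $q_b\ge0$ on $\mathbb R^n$, jointly measurable in all variables, such that $\int q_b\le1$ and, almost surely,
$$q_b(Y)\ \ge\ \frac{1}{B^s\,(2+2|z|)^{n+1}\,J}. \tag{6.5}$$

**Proof**

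The grid cube containing $(y_1,\dots,y_{n_{l-1}})$ determines the polynomials of the first $l$ stages. Let $f$ be their restriction to $\{b\}\times\mathbb C^d$, with stage $l$ forming $f^{(2)}$. Denote the function (6.1) by $\Lambda_{l,R}(y_1,\dots,y_{n_l})$. It is measurable, since on each cube it is defined by semialgebraic conditions.

There are only countably many cubes. For almost all earlier values, Lemma 6.1 therefore bounds the integral of $\Lambda_{l,R}$ over the values of stage $l$ by $BR^{n_l-n_{l-1}}$. Integrating from the last stage to the first, we get
$$\int_{\mathbb R^n}\prod_{l=1}^s\Lambda_{l,R}\,dy\le B^sR^n .$$
Consequently
$$q_b=B^{-s}\sum_{R=2,4,8,\dots}R^{-n-1}\prod_{l=1}^s\Lambda_{l,R}$$
has integral at most one.

Choose $R$ in this sum with $|z|\le R\le2+2|z|$. By (5.2) and $J>0$, the point $z$ is admissible in every supremum $\Lambda_{l,R}$ at $y=Y$. The corresponding ratios telescope to $1/J$. This gives (6.5). □

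## 7. How Much Variance Can the Information Remove?

**Proof of Theorem 3.2**

By Lemmas 4.1 and 5.1, we may work in the setting of Section 5. Since $b=X'+tg$ and $t^2\ge m$,
$$I(X';b,t\mid O)=\frac{m-d}{2}\,E\log(1+t^{-2})\le\frac12 .$$

Given $O,X',b,t$, the density of $Y$ is still $\pi(\cdot\mid X')$. By (4.2) and Lemmas 6.2, 5.2 and 5.3,
$$\begin{aligned}I(X';Y\mid O,b,t)&\le E\log\big(\pi(Y\mid X')J\big)+s\log B+(n+1)\,E\log(2+2|z|)\\&\le c_3\,sd\log(2m).\end{aligned}$$
The chain rule now gives
$$I(X';Y\mid O)\le\tfrac12+c_3\,sd\log(2m). \tag{7.1}$$

A probability measure with mean $a$ has relative entropy at least $|a|^2/2$ with respect to the standard Gaussian measure. Applying this to the conditional law of $X'$, we get
$$E\,|E[X'\mid Y,O]|^2\le2\,I(X';Y\mid O).$$
The matrix $O$ is independent of $(X,Y)$. Hence $E[X'\mid Y,O]$ is the projection of $E[X\mid Y]$ onto an independent uniformly distributed subspace of dimension $m-d$. The left side thus equals $(1-d/m)\,E|E[X\mid Y]|^2$. Since $m\ge2d$, inequality (3.2) follows from (7.1). □

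The factor $s$ entered only through Lemma 6.2. That lemma is needed because $Y$ is real while $z$ is complex. Over the complex field it can be bypassed.

**Theorem 7.1**

Let $X\in\mathbb C^m$ have independent standard Gaussian real and imaginary parts. Let $N$ consist of complex polynomials in $X$, not involving $\bar X$, of total degree $d$. They may be chosen by Borel rules in any number of stages. Then
$$E\,|E[X\mid N(X)]|^2\le c_4\,d\log(2m).$$
Consequently, for this measure and any complex linear $S$ into a complex Hilbert space, (3.1) holds with $L=\lceil c_5\,d\log(2d)\rceil$ complex linear functionals.

**Proof**

Take $O$ unitary and $g$ complex Gaussian, and leave $t$ unchanged. Lemmas 4.1, 5.1 and 5.2 hold with the same proofs. In Lemma 5.2, the space $H$ is now complex and $v\cdot e$ is the Hermitian product.

The point $(b,z)$ is now a legitimate input. By (5.2) and induction on the stages, $N(b,z)=Y$. Thus $Y$ is a function of $(O,b,z)$.

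Fix $O,X',g,t$. The map $x''\mapsto z$ has real Jacobian $|\det A|^2$, which is nonzero almost surely. So $z$ has a conditional density $\pi$. The value of $z$ determines $Y$, and hence the branch. Its preimages with $\det A\ne0$ give isolated solutions $(x'',w)\in\mathbb R^{4d}$ of (5.1) and $x''+tw=z$. By (4.1) and the area formula,
$$E\big[\pi(z)\,|\det A|^2\big]\le(2d)^{4d}.$$

Apply (4.2) to $z$, taking for $q$ the product of the densities $\frac12(1+|u|)^{-2}$ over the $2d$ real coordinates. Jensen's inequality and Lemma 5.2 give
$$I(X';Y\mid O,b,t)\le I(X';z\mid O,b,t)\le c_6\,d\log(2m).$$
Also $I(X';b,t\mid O)\le1$. The last paragraph of the preceding proof yields the first assertion. The second follows by conditioning and summation by parts, as in Section 3. □

## 8. Worst Case Model and Complexity

Keep the operators of the weighted model. The worst case radius is
$$r(N)=\inf_\phi\ \sup_f\ \|Sf-\phi(N(f))\|\,\rho(\|Tf\|),$$
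where algorithms are still Borel. For $L$ linear functionals, the minimal radius is $r(L)=\|\bar\rho\|_\infty\sqrt{\lambda_{L+1}}$, with $\|\bar\rho\|_\infty=\sup\bar\rho$ and $0\cdot\infty=0$. See Traub, Wasilkowski and Woźniakowski [84, Theorem 4.1].

**Theorem 8.1**

For $N$ and $L$ as in Theorem 3.1,
$$r(N)\ge\tfrac13\,r(2L).$$

**Proof**

We may assume $2L<m$. Restrict the problem to the elements $f$ for which $Tf$ lies in the span of the first $2L$ eigenvectors of $K^*K$. In this space of dimension $2L$, inequality (3.3) shows that the mean squared error on $\|Tf\|=\varrho$ is at least $\varrho^2\lambda_{2L}/8$. Hence $r(N)\ge\bar\rho(\varrho)\sqrt{\lambda_{2L}/8}$. Take the supremum over $\varrho$. □

**Remark 8.1**

Let $S=T=I$, and let $\rho$ be the indicator of $[0,1]$. An error below $1/3$ on the unit ball of $\mathbb R^m$ requires $2L\ge m$. For fixed degree, the number of adaptive polynomial functionals must therefore be at least of order $\sqrt{m/\log m}$. This should be compared with the $\lceil\log_2m\rceil+1$ continuous functionals of Krieg, Novak and Ullrich [24]. □

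In either average case model, let $m^{avg}(\varepsilon)=\min\{L:r^{avg}(L)\le\varepsilon\}$. Theorem 3.1 can be restated as follows.

**Corollary 8.1**

Suppose that $n\ge1$ polynomial functionals of degree at most $D$, used in $s$ stages, achieve average error at most $\varepsilon$. Then
$$m^{avg}(2\varepsilon)\le\lceil CDsn\log(2Dn)\rceil\le\lceil CDn^2\log(2Dn)\rceil .$$
□

Consider a family of such problems indexed by the number of variables, and fix $D$. The required number of adaptive polynomial functionals is polynomially bounded in $1/\varepsilon$ and the number of variables if and only if $m^{avg}(\varepsilon)$ is. An exponential lower bound on $m^{avg}(2\varepsilon)$ remains an exponential lower bound for polynomial information with error $\varepsilon$.

## 9. Example

We return to the Brownian path of Example 1.1. Its covariance eigenvalues are $\lambda_j=\pi^{-2}(j-\frac12)^{-2}$, so
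$$r^{avg}(L)^2\ge\frac1{\pi^2(L+\frac12)}.$$
By Theorem 3.1, any $n$ polynomial functionals of degree at most $D$, used in $s$ stages, satisfy
$$r^{avg}(N)\ge\frac{c_7}{\sqrt{sDn\log(2Dn)}} . \tag{9.1}$$

**(i) Bounded degree and a bounded number of stages.** The error is at least of order $(n\log n)^{-1/2}$. The first $n$ Karhunen–Loève coefficients give order $n^{-1/2}$. They are optimal to within a factor of order $\sqrt{\log n}$.

**(ii) Bounded degree and full adaption.** The error is at least of order $n^{-1}(\log n)^{-1/2}$, so exponential convergence is impossible. Whether an exponent better than $1/2$ can be achieved remains open.

**(iii) Unbounded degree.** Some dependence on $D$ in (9.1) is necessary. In the space of the first $M$ coefficients, choose finitely many small disjoint compact cubes that carry almost all of the measure. By the Weierstrass theorem, some polynomial is within $1/3$ of $j$ on the $j$th cube, for every $j$. On the union of the cubes, its value identifies the cube. For large $M$ and suitable cubes, the conditional mean given this one value has arbitrarily small average error.
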